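# The Sample Complexity of Forward-Backward Markov Decision Processes Grows as log\* of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Forward-Backward Markov Decision Process (FB-MDP), one sequence of actions drives two states, one forward in time and one backward. We determine how the number of episodes needed to learn such a process depends on the horizon $T$ and the accuracy $\varepsilon$. Our algorithm learns the trajectory law of every policy, and hence the whole Pareto front for any number of objectives, with no assumption on the transition probabilities. The leading term of its cost is minimax optimal up to a logarithmic factor and does not involve $T$. The horizon enters only through an additive term proportional to $\log^* T/\varepsilon$. This term is necessary, even with one known reward, four actions and 31 backward states. For every sufficiently large fixed model size, the sample complexity is therefore $\Theta(\varepsilon^{-2}+\varepsilon^{-1}\log^*T)$. Ordinary MDPs, in contrast, can be learned with no dependence on the horizon.

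## 1 Introduction

A basic question in Reinforcement Learning (RL) is whether longer tasks need more episodes to learn when the total reward is normalized (Jiang & Agarwal, 2018). For finite MDPs they do not: the number of episodes can be bounded independently of the horizon (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026).

Some quantities are naturally computed backward in time. The latency of a failed request, for example, is determined by the latency of the next attempt. Anonymous (n.d.) introduced FB-MDPs to model such quantities alongside ordinary states, and proposed an actor-critic method for finding Pareto-optimal policies. Its analysis assumes unbiased critics and smooth losses, and it needs strong convexity for global optimality. This leaves open how much experience is needed to find Pareto-optimal policies in a general FB-MDP.

The obstacle is that the backward states are revealed only after all actions have been chosen. Horizon-free methods for MDPs collect data with stationary policies that react to the current state. No policy can react to a backward state, so its dynamics must be explored with action sequences fixed in advance.

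We show that this obstacle has a small but unbounded cost. Roughly, $N$ observations of a transition suffice to plan an episode that yields $\exp(N^c)$ more, if any episode can. Conversely, there are processes in which no episode improves on $N$ by more than a fixed tower of exponentials. Our contributions are as follows.

1. We give an algorithm that learns every finite FB-MDP, for all policies and rewards at once, with a near-optimal leading term and an additive $\log^*T$ term (Theorem 4.1).
2. We prove a lower bound with the same dependence on $T$ and $\varepsilon$ (Theorem 4.2). It also rules out horizon-free learning in partially observable MDPs whose states are revealed after each episode.
3. We prove a variation inequality for martingales with boundedly many values (Lemma 3.1), on which the algorithm rests.

**Notation:** Logarithms are natural unless a base is shown. We write $\log^*T$ for the number of times $\log_2$ must be applied to $T$ to reach a value at most one. Total variation distance is $\mathrm{TV}$, and $H^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. The letters $c,C$ denote positive absolute constants.

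## 2 Preliminaries

### 2.1 Pareto Optimality

Let $\mathbf J(\pi)$ be the vector of expected returns of a policy $\pi$. A policy is Pareto optimal if no policy is at least as good in every coordinate and better in one.

Suppose that $\bar{\mathbf J}$ has compact range and $\|\bar{\mathbf J}(\pi)-\mathbf J(\pi)\|_\infty\le\varepsilon$ for all $\pi$. Then the Pareto-optimal policies of $\bar{\mathbf J}$ approximate the whole true front. Every policy is matched by one of them up to $2\varepsilon$ in every coordinate, and none of them can be improved by more than $2\varepsilon$ in all coordinates at once.

### 2.2 Forward-Backward Markov Decision Process

An FB-MDP has $S$ forward states, $Y$ backward states, $A$ actions and a horizon $T\ge2$. The states $s_1$ and $y_T$ are known. The time-independent kernels $P_f$ and $P_b$ are unknown. An episode has two passes.

- For $t=1,\dots,T$, the policy chooses $a_t$ from $(s_1,a_1,\dots,s_t)$, possibly at random, and $s_{t+1}\sim P_f(\cdot\mid s_t,a_t)$.
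- Then, for $t=T,\dots,1$, the environment draws $y_{t-1}\sim P_b(\cdot\mid y_t,a_t)$.

The learner sees the whole trajectory when the episode ends.

A model $(\bar P_f,\bar P_b)$ is *$\varepsilon$-accurate* if, for every policy, its trajectory law is within total variation $\varepsilon$ of the true one. Such a model gives the approximation of Section 2.1 for any collection of returns with values in $[0,1]$. The returns may be discounted, may depend on both state sequences, and may be chosen after learning. We write
$$m=(S+Y)A,\qquad d=(S^2+Y^2)A .$$

### 2.3 Driven Chains

We treat both kernels in one framework. A *driven chain* has $n$ states, a known start state and a finite set of *rows*. Row $i$ is an unknown distribution $p_i$ on the states. An *edge* is a pair $e=(i,x)$, with probability $p_e=p_i(x)$. A *word* $g=(g_1,\dots,g_T)$ is a sequence of maps from states to rows. At step $t$, a chain in state $x$ draws its next state from row $g_t(x)$. In each episode the learner picks a word from a given finite set.

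For the forward kernel, the words are the deterministic Markov policies: $g_t(s)=(s,\pi_t(s))$. For the backward kernel, they are the action sequences: $g_t(y)=(y,a_{T+1-t})$. In both cases there are at most $m$ rows and at most $d$ edges.

## 3 Forward-Backward Exploration Algorithm

We measure exploration with fictitious alarms. Given a vector $v$ with entries $v_e\in[0,1]$, let each traversal of edge $e$ ring an alarm independently with probability $v_e$. If $C_e$ is the number of traversals in an episode, the probability that some alarm rings is
$$Q^g_p(v)=\mathbb E\Big[1-\prod_e(1-v_e)^{C_e}\Big].$$
This is continuous and nondecreasing in $v$, and $Q^g_p(v\vee v')\le Q^g_p(v)+Q^g_p(v')$. We write $\mathbf 1_i$ for the indicator of the edges of row $i$.

The algorithm needs $Q$ to be insensitive to errors in $p$. This will follow from a martingale inequality whose bound does not depend on the number of steps.

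**Lemma 3.1.** *Let $X_0,\dots,X_T$ be a martingale in $[0,1]$ such that each $X_t$ takes at most $n$ values in $(0,1)$. These values may depend on $t$. Then, for $0<\sigma\le1$,*
$$\sum_{t=1}^T\mathbb E|X_t-X_{t-1}|^{1+\sigma}\le(14/\sigma)^{n+1}.$$

For a vector $\theta$ indexed by edges, define $p^\theta_e\propto p_e\exp(\theta_e)$, normalized within each row.

**Lemma 3.2.** *Let $\alpha=\log(1/\zeta)\ge2$, and let all $v_e$ be positive. Suppose that every edge satisfies at least one of*
$$\text{(i)}\quad\theta_e^2\le\frac{v_e}{2\alpha^2},\qquad\qquad\text{(ii)}\quad|\theta_e|\,\big(14(1+\log(1/v_e))\big)^{n+1}\le\frac{\zeta}{3d}.$$
*Then, for every word $g$, each of $Q^g_p(v)$ and $Q^g_{p^\theta}(v)$ is at most four times the other plus $5\zeta$.*

Both lemmas are proved in Appendix B.

**Remarks.** After $N$ traversals of an edge, its probability is known to relative error about $N^{-1/2}$. Condition (i) then allows planning for about $N$ further traversals, which leads to a doubling scheme with $\log T$ rounds. Condition (ii) allows planning for $\exp(N^{c/n})$ traversals.

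### 3.1 The Coarse Model

Fix $\varepsilon,\delta\in(0,1/2]$, and set
$$\zeta=10^{-6}\varepsilon/m^3,\qquad \zeta'=4000m\zeta,\qquad\alpha=\log(1/\zeta),\qquad\nu=1/(8n+8).$$
Let $j_0$ be the least integer with
$$2^{j_0-1}\ge\max\Big\{\big(3d\cdot28^{n+1}/(\zeta\delta)\big)^8,\ (2/\nu^2)^{1/\nu}\Big\},$$
and let $\kappa=\lceil12\alpha^2\log(2dj_0/\delta)\rceil$. Define checkpoints by $r_0=0$ and
$$r_j=\kappa2^{j-1}\quad(1\le j\le j_0),\qquad r_{j+1}=\lceil\exp(r_j^\nu)\rceil\quad(j\ge j_0).$$

An edge has *level* $j$ if its total number of traversals so far lies in $[r_j,r_{j+1})$. Its *weight* is $w_e=2^{-j}$ if $j<j_0$, and $w_e=1/r_{j+1}$ otherwise.

For an edge of level $j\ge1$, let $W_{e,j}$ be the number of draws from its row up to its $r_j$-th traversal. The *coarse model* $\hat p$ assigns it the mass $r_j/W_{e,j}$, assigns zero to edges of level 0, and normalizes each row. A row whose edges all have level 0 is sent to the start state.

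Write $\hat Q=Q_{\hat p}$. Let $b_i(\beta)$ be the least $b\in[0,1]$ with $\max_g\hat Q^g(b\mathbf 1_i)\ge\beta$, if there is one.

### 3.2 Exploration and Estimation

The algorithm applies Table 1 to the forward chain and then to the backward chain.

**Table 1: Learning a driven chain.**

| Step | Procedure |
|---|---|
| **1. Growth** | While $\max_g\hat Q^g(w)\ge9\zeta$, play a maximizing word once and update the levels, $w$ and $\hat p$. |
| **2. Test** | Freeze $\hat p$. For each row for which $b_i=b_i(200\zeta)$ exists, play a maximizer of $\hat Q^g(b_i\mathbf 1_i)$ for $\lceil8d\kappa/\zeta\rceil$ episodes. If some edge has left level 0, update and return to Step 1. Otherwise keep the frozen model. |
| **3. Estimation** | Play $K$ fresh episodes with words drawn independently from the design $\rho$ below. Return $\bar p$. |

In Step 3, call row $i$ *relevant* if $b_i(2m\zeta')$ exists, and let $v_i$ be this number. For the other rows put $v_i=1$. Define $h_i(g)=\hat Q^g(v_i\mathbf 1_i)$, and extend $h_i$ linearly to distributions on words. The design $\rho$ maximizes $\sum_{i\text{ relevant}}\log h_i(\rho)$. With $C_0$ a large absolute constant, take
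$$K=\Big\lceil C_0\Big(\frac{d+m\log(m/\delta)}{\varepsilon^2}+\frac{\log(m/\delta)}{\zeta'}\Big)\Big\rceil,\qquad N_i=\Big\lceil\frac{Kh_i(\rho)}{16v_i}\Big\rceil .$$
For a relevant row, $\bar p_i$ is the empirical law of its first $N_i$ fresh draws. If there are too few draws, or the row is not relevant, $\bar p_i$ is arbitrary.

## 4 Analytical Results

### 4.1 Upper Bound

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1/2]$ and $\iota=\log(d/(\varepsilon\delta))$, and run the algorithm with $\delta/12$ in place of $\delta$. In every finite FB-MDP, with probability at least $1-\delta$, it returns an $\varepsilon$-accurate model after at most*
$$C\left(\frac{d+m\log(m/\delta)}{\varepsilon^2}+\frac{m^3d\,\log^*T+m^4d^2\iota^4}{\varepsilon}\right)$$
*episodes.*

*Proof.* See Appendix C. □

### 4.2 Lower Bounds

**Theorem 4.2.** *There are $c>0$ and $T_0$ such that the following holds for all $T\ge T_0$ and $\varepsilon\in(0,1/2]$. There is a family of FB-MDPs with $S=1$, $Y=31$, $A=4$ and one common, known, time-independent backward reward, whose undiscounted total lies in $\{0,1\}$. Every learner that uses at most $c\log^*T/\varepsilon$ episodes fails, on some member of the family, to return an $\varepsilon$-optimal policy with probability at least $3/4$.*

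*Proof.* See Appendix D. □

The leading term of Theorem 4.1 is matched by a standard argument, given in Appendix E.

**Proposition 4.3.** *If $\max\{S,Y\}\ge4$ and $\varepsilon\le1/40$, returning an $\varepsilon$-accurate model with probability $3/4$ requires at least $cd/\varepsilon^2$ episodes.*

**Corollary 4.1.** *Fix $S\ge1$, $Y\ge31$ and $A\ge4$. Uniformly in $T\ge2$ and $\varepsilon\le1/40$, the minimax number of episodes needed to return an $\varepsilon$-accurate model with probability $3/4$ is*
$$\Theta\Big(\frac1{\varepsilon^2}+\frac{\log^*T}{\varepsilon}\Big).$$

*Proof.* For fixed sizes and confidence, $\iota^4/\varepsilon=O(\varepsilon^{-2})$, so Theorem 4.1 gives the upper bound. An $\varepsilon$-accurate model yields a $2\varepsilon$-optimal policy. Hence Theorem 4.2 applies, after adding unreachable states and duplicate actions. Proposition 4.3 gives the term $\varepsilon^{-2}$, which also covers $T<T_0$. □

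**Remarks.** These results count episodes. The algorithm optimizes over action sequences, which is NP-hard in general (Papadimitriou & Tsitsiklis, 1987). We do not claim that the size factors in the second term of Theorem 4.1 are tight. The threshold $T_0$ is enormous, so the role of Theorem 4.2 is to show that no algorithm can remove the horizon from the bound.

## 5 Conclusion

The Pareto front of any finite FB-MDP can be learned globally, at a cost that does not depend on the number of objectives. The dependence of this cost on the horizon is exactly $\log^*T$, which separates FB-MDPs from ordinary MDPs. The best size factor in front of $\log^*T$ remains open. So does the exact dependence on the horizon when the policy receives partial observations of the hidden chain during the episode, since Lemma 3.2 concerns words fixed in advance.

## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10), 2020.

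Anonymous. Multi-objective reinforcement learning for forward-backward Markov decision processes. Manuscript under double-blind review, n.d.

J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

B. Chazelle. The total $s$-energy of a multiagent system. *SIAM Journal on Control and Optimization*, 49(4), 2011.

A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *FOCS*, 1989.

T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40(3), 1969.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. In *NeurIPS*, 2024.

R. Freivalds. Probabilistic two-way machines. In *MFCS*, 1981.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

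N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. In *COLT*, 2018.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. In *ICML*, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

J. N. Lee, A. Agarwal, C. Dann, and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. In *ICML*, 2023.

G. Li, Y. Yan, Y. Chen, and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.

Y. Li, R. Wang, and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. In *FOCS*, 2021.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 4, 2008.

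J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *CCC*, 2013.

R. Wang, S. S. Du, L. F. Yang, and S. M. Kakade. Is long horizon RL more difficult than short horizon RL? In *NeurIPS*, 2020.

Z. Zhang, S. S. Du, and X. Ji. Nearly minimax optimal reward-free reinforcement learning. arXiv:2010.05901, 2020.

Z. Zhang, X. Ji, and S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In *COLT*, 2022.

R. Zhou, R. Wang, and S. S. Du. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. In *ICML*, 2023.

R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

# Supplementary Material

## A Related Work

**Horizon-free RL.** Wang et al. (2020) obtained polylogarithmic dependence on the horizon in MDPs, and Li et al. (2021) removed it. Zhang et al. (2022) did so with polynomial dependence on the model size, and Zhou et al. (2026) reached asymptotically optimal regret. From Zhang et al. (2022) we take the use of multiplicatively accurate estimates with rarely seen edges set aside. Their stability lemma concerns stationary policies, whereas Lemma 3.2 covers arbitrary words.

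For reward-free learning in MDPs, the bound of Zhang et al. (2020) has a leading term multiplied by $\mathrm{polylog}\,T$. The case $Y=1$ of Theorem 4.1 removes that factor from the leading term. Step 3 is an optimal design in the sense of Kiefer & Wolfowitz (1960), and Li et al. (2023) use a similar logarithmic objective for exploration. Proposition 4.3 is a simple relative of the lower bound of Jin et al. (2020).

**States revealed in hindsight.** Lee et al. (2023) learn partially observable MDPs whose states are revealed after each episode, with bounds polynomial in the horizon. Zhou et al. (2023) obtain logarithmic dependence for the special case of latent MDPs. Reversing time turns the instances of Theorem 4.2 into instances of the model of Lee et al., with a single observation and total reward at most one.

**Finite-memory tests.** Brody & Verbin (2010) and Steinberger (2013) showed that a bounded-width branching program reading $T$ coin tosses can detect only biases that are at least inverse polylogarithmic in $T$. Part (ii) of Lemma 3.2 is of this type. We need a bound in terms of each edge's own number of traversals, which may be far smaller than $T$, and we obtain it from Lemma 3.1. That lemma resembles the $s$-energy bounds of Chazelle (2011) for averaging systems. Martingales with boundedly many values are also studied by Sonin (2008).

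In the lower bound, testing a coin through long runs goes back to Cover (1969). Repeating a string until rare events check its form goes back to Freivalds (1981) and Condon & Lipton (1989).

## B Proofs of Lemmas 3.1 and 3.2

### B.1 Proof of Lemma 3.1

We build a bounded potential from the errors made in approximating $X_t$ by $0,1,\dots,n$ points.

Let $\psi(a,b)=(ab/(a+b))^{1+\sigma}$ for $a,b\ge0$, with $\psi(0,0)=0$. For a nondecreasing tuple $B=(b_1,\dots,b_k)$ in $[0,1]$, put $b_0=0$, $b_{k+1}=1$ and
$$f_B(x)=\sum_{j=0}^k\psi\big((x-b_j)^+,(b_{j+1}-x)^+\big).$$
This function takes values in $[0,1/4]$ and vanishes on $B\cup\{0,1\}$. With $\lambda=12/\sigma$, define
$$\Phi(X)=6\lambda^n\,\mathbb EX^2+\sum_{k=0}^n\lambda^{n-k}\min_{B\text{ of length }k}\mathbb Ef_B(X).$$
The minima exist by compactness, and $0\le\Phi\le7\lambda^n$. It suffices to prove
$$\Phi(X_t)-\Phi(X_{t-1})\ge\tfrac\sigma2\,\mathbb E|X_t-X_{t-1}|^{1+\sigma},\tag{1}$$
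since summing over $t$ then gives the bound $14\lambda^n/\sigma\le(14/\sigma)^{n+1}$.

**The minimizers for $X_t$ can be chosen to interlace.** The function $ab/(a+b)$ is nondecreasing and has a nonnegative mixed derivative, and the same is then true of $\psi$. Each term of $f_B(x)$ is therefore submodular in $(b_j,b_{j+1})$. For tuples of equal length this gives
$$f_{B\wedge B'}+f_{B\vee B'}\le f_B+f_{B'}.\tag{2}$$

Let $B$ be optimal for length $k$, and let $(a_1,\dots,a_{k-1})$ be optimal for length $k-1$. Appending 1 or prepending 0 to a tuple does not change its function. Apply (2) with $B'=(a_1,\dots,a_{k-1},1)$. As $B\wedge B'$ is no better than $B$, the tuple $(a_j\vee b_j)_{j<k}$ is also optimal. So we may assume $a_j\ge b_j$. Applying (2) with $B'=(0,a_1,\dots,a_{k-1})$ shows in the same way that $(a_j\wedge b_{j+1})_{j<k}$ is optimal. So we may assume $b_j\le a_j\le b_{j+1}$.

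Start with a tuple $B_n$ that contains all values of $X_t$ in $(0,1)$. It has cost zero and is optimal. Choose optimal tuples $B_{n-1},\dots,B_0$ successively as above. Let $D_k(x)$ be the distance from $x$ to $B_k\cup\{0,1\}$, and put $D_{-1}=1$. If $x$ lies in a gap $[b_j,b_{j+1}]$ of $B_k$ of length $\ell$, interlacing gives $D_{k-1}(x)\le\ell$.

**The weighted sum is convex.** On such a gap, with $\ell>0$, we have $f_{B_k}=u^{1+\sigma}$, where $u=(x-b_j)(b_{j+1}-x)/\ell$. Here $u\le D_k\le\ell$, $(u')^2=1-4u/\ell$ and $u''=-2/\ell$. Hence, almost everywhere,
$$f_{B_k}''=(1+\sigma)\Big(\sigma u^{\sigma-1}-(4\sigma+2)\frac{u^\sigma}{\ell}\Big)\ \ge\ \sigma D_k^{\sigma-1}-12D_{k-1}^{\sigma-1}.$$
The derivative $f'_{B_k}$ vanishes at the ends of each gap and is absolutely continuous. For $F(x)=6\lambda^nx^2+\sum_k\lambda^{n-k}f_{B_k}(x)$, these bounds telescope to $F''\ge\sigma D_n^{\sigma-1}$.

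If $z$ is a value of $X_t$, then $D_n(\xi)\le|z-\xi|$. Taylor's formula with integral remainder gives, for every $x\in[0,1]$,
$$F(z)-F(x)-F'(x)(z-x)\ge\frac{\sigma}{1+\sigma}|z-x|^{1+\sigma}.$$
Put $x=X_{t-1}$ and $z=X_t$, and take expectations. The linear term vanishes by the martingale property. Since $\mathbb EF(X_t)=\Phi(X_t)$ and $\mathbb EF(X_{t-1})\ge\Phi(X_{t-1})$, we obtain (1). □

### B.2 Proof of Lemma 3.2

Fix a word. We first tilt the edges that satisfy (i), and then the remaining edges one at a time. Since $p=(p^\theta)^{-\theta}$, one of the two inequalities suffices.

**Edges satisfying (i).** Suppose that $\theta$ vanishes on all other edges. Let $\tau$ be the time of the first alarm. Let $\Lambda_t$ be the likelihood ratio of $p^\theta$ to $p$ for the first $t\wedge\tau$ steps. A traversal of $e$ in row $i$ multiplies it by $\exp(\theta_e)/Z_i$, where $Z_i$ is the normalizing constant. With $x_e=\alpha\theta_e$,
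$$\exp(x_e)(1-v_e/2)\le\exp(x_e)(1-x_e^2)\le1+x_e .$$
Jensen's inequality gives $Z_i^\alpha\ge1+\sum_{e\in i}p_ex_e$. Thus $\Lambda_t^\alpha\,2^{-\mathbb 1\{\tau\le t\}}$ is a supermartingale under $p$, and $\mathbb E\Lambda_T^\alpha\le2$. By Hölder's inequality,
$$Q_{p^\theta}(v)\le2^{1/\alpha}Q_p(v)^{1-1/\alpha}\le4\max\{Q_p(v),\zeta\}.$$

**Edges satisfying (ii).** At an arbitrary $\theta$, let $X_t$ be the conditional probability that an alarm rings during the episode, given the first $t$ steps and their alarms. It equals 1 after an alarm, and otherwise depends only on $t$ and the current state. So Lemma 3.1 applies.

Let $e_t$ be the edge used at step $t$. The score of that step with respect to $\theta_e$ is $\mathbb 1\{e_t=e\}$ minus its conditional mean. Therefore
$$\frac{\partial Q_{p^\theta}(v)}{\partial\theta_e}=\mathbb E\sum_{t=1}^T\mathbb 1\{e_t=e,\ t\le\tau\}\,(X_t-X_{t-1}).$$
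The expected number of traversals of $e$ up to the first alarm is at most $1/v_e$. Hölder's inequality and Lemma 3.1, with $1/\sigma=1+\log(1/v_e)$, bound the absolute value of the derivative by
$$v_e^{-\sigma}(14/\sigma)^{n+1}\le3\big(14(1+\log(1/v_e))\big)^{n+1}.$$
By (ii), tilting one edge changes $Q$ by at most $\zeta/d$. All these edges together change it by at most $\zeta$. □

## C Sample Complexity Analysis of the Algorithm

We analyze Table 1 on one driven chain, and write $Q=Q_p$ for the true model. The successive draws from each row may be taken from an infinite i.i.d. sequence fixed in advance.

First note that the checkpoints grow as a tower. The numbers $z_j=\nu r_j^\nu/2$ satisfy $z_{j_0}\ge1/\nu$, and by induction
$$z_{j+1}\ge(\nu/2)\exp(2z_j)\ge\exp(z_j)\qquad(j\ge j_0).\tag{3}$$

### C.1 Accuracy of the Coarse Model

At any point of the algorithm, let $p^\circ$ be the true model with each row conditioned on its edges of positive level. Rows with no such edge are sent to the start state, as in $\hat p$. Write $Q_\circ=Q_{p^\circ}$.

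**Lemma C.1.** *With probability at least $1-2\delta$, after every update, for all words and all $v\ge w$,*
$$Q_\circ(v)\le4\hat Q(v)+5\zeta,\qquad\hat Q(v)\le4Q_\circ(v)+5\zeta.\tag{4}$$

*Proof.* For $p_e>0$, let $\theta_{e,j}=\log(r_j/(p_eW_{e,j}))$. The variable $W_{e,j}$ is a sum of $r_j$ independent geometric variables. Chernoff's bound gives
$$\mathbb P(|\theta_{e,j}|>x)\le2\exp(-r_jx^2/3)\qquad(0<x\le1).$$
We require $\theta_{e,j}^2\le2^{-j}/(2\alpha^2)$ for $1\le j<j_0$, and $|\theta_{e,j}|\le r_j^{-1/4}$ for $j\ge j_0$. The probability that some requirement fails is at most
$$2dj_0\exp\big(-\kappa/(12\alpha^2)\big)+2d\sum_{r\ge r_{j_0}}\exp(-\sqrt r/3)\le2\delta .$$

We have $\hat p=(p^\circ)^\theta$, with $\theta_e=\theta_{e,j}$ at level $j\ge1$ and $\theta_e=0$ at level 0. Edges of level below $j_0$ satisfy condition (i) of Lemma 3.2. At level $j\ge j_0$ we have $1+\log(1/v_e)\le2r_j^\nu$. The left side of (ii) is then at most $28^{n+1}r_j^{-1/8}\le\zeta/(3d)$. Lemma 3.2 gives (4). □

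Let $u_i$ be the true probability of the level-0 edges of row $i$, and let $u=\sum_iu_i\mathbf 1_i$. A draw from $p_i$ uses a level-0 edge with probability $u_i$, and otherwise follows $p_i^\circ$. So the two chains can be coupled to agree until the true chain first uses a level-0 edge. That event has probability $Q_\circ(u)$. Since level-0 edges have weight one, we obtain
$$Q(w)\ge Q_\circ(w),\qquad|Q(v)-Q_\circ(v)|\le Q_\circ(u)\quad\text{for all }v.\tag{5}$$

**Lemma C.2.** *With probability at least $1-4\delta$, Steps 1 and 2 end after*
$$O\big((m^3d\log^*T+m^4d^2\iota^4)/\varepsilon\big)$$
*episodes, and the frozen model satisfies, for all words and all $v$,*
$$Q(v)\le4\hat Q(v)+\zeta',\qquad\hat Q(v)\le4Q(v)+\zeta'.\tag{6}$$

*Proof.* Conditional probabilities below are taken given the past, which determines whether (4) currently holds.

*Length of Step 1.* Let $j_1\ge j_0$ be the least index with $r_{j_1}\ge2T/\zeta$. By (3), $j_1-j_0=O(\log^*T+\iota)$. For an episode of Step 1, use the levels at its start to define
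$$Z=\min\Big\{1,\sum_{e\text{ of level}<j_1}w_eC_e\Big\}.$$
When (4) holds, the chosen word has $Q(w)\ge\zeta$ by (5). The omitted edges contribute at most $\zeta/2$ to $\sum_ew_eC_e$. Hence $\mathbb E[Z\mid\text{past}]\ge\zeta/2$.

Consider the episodes that start with a given edge at level $j$. Those before the last contain fewer than $r_{j+1}$ traversals of it in total. So $\min\{1,w_eC_e\}$ sums over these episodes to at most $\kappa+1$ if $j<j_0$, and to at most 2 otherwise. On every run, therefore,
$$\sum Z\le G:=d\big((\kappa+1)j_0+2(j_1-j_0)\big).$$

As $0\le Z\le1$, the process $\exp\sum(\frac12\mathbb E[Z\mid\text{past}]-Z)$ is a supermartingale. With probability at least $1-\delta$ it never exceeds $1/\delta$. On this event and that of Lemma C.1, Step 1 uses at most $4(G+\log(1/\delta))/\zeta$ episodes in total.

*Length of Step 2.* Every test except the last moves an edge out of level 0. So the tests use at most $(d+1)m\lceil8d\kappa/\zeta\rceil$ episodes. The stated count follows from $\kappa=O(\iota^3)$ and $j_0=O(m\iota)$.

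*Accuracy.* At the start of a test, every word has $\hat Q(w)<9\zeta$, and hence $Q_\circ(w)\le41\zeta$. Applying (4) to $v\vee w$ and using subadditivity gives, for all $v$,
$$Q_\circ(v)\le4\hat Q(v)+41\zeta,\qquad\hat Q(v)\le4Q_\circ(v)+169\zeta.\tag{7}$$

Suppose that $u_i\ge b_i(200\zeta)$ for some row. By (7), each episode played for that row uses a level-0 edge with probability at least $Q_\circ(u_i\mathbf 1_i)\ge\zeta$. Except with probability $\exp(-d\kappa)\le\delta/(d+1)$, at least $d\kappa$ episodes do so. Then some edge leaves level 0, and the test is not the last.

Outside a further event of probability $\delta$, the last test therefore has $\hat Q^g(u_i\mathbf 1_i)<200\zeta$ for all $i$ and $g$. By (7) and subadditivity, $Q_\circ(u)\le841m\zeta$. Combining this with (5) and (7) gives (6). □

### C.2 Accuracy of the Final Model

Define the *stopped chain* as follows: just before each draw from row $i$, stop with probability $v_i$. Let $\mu_i(g)$ be its expected number of draws from row $i$ under the true model.

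**Lemma C.3.** *Suppose that (6) holds. With probability at least $1-2\delta$ over Step 3, every word satisfies*
$$\mathbb P(\text{stop})\le\frac\varepsilon4,\qquad\sum_i\mu_i(g)H^2(p_i,\bar p_i)\le\frac{160\,\varepsilon^2}{C_0}.\tag{8}$$

*Proof.* By continuity, $\max_gh_i(g)\le2m\zeta'$ for all rows, with equality for relevant rows. By (6), the stopping probability is at most
$$\sum_iQ^g(v_i\mathbf 1_i)\le9m^2\zeta'\le\varepsilon/4 .$$

Rows that are not relevant have $\mu_i=0$. From now on, sums range over the $m'$ relevant rows. The first-order optimality condition for $\rho$ reads
$$\sum_i\frac{h_i(g)}{h_i(\rho)}\le m'\qquad\text{for every }g.$$
Choosing $g$ to maximize $h_i$ shows that $h_i(\rho)\ge2\zeta'$. Together with (6), this gives
$$\mathbb E_{g\sim\rho}Q^g(v_i\mathbf 1_i)\ge\frac{h_i(\rho)}8,\qquad\sum_i\frac{Q^g(v_i\mathbf 1_i)}{h_i(\rho)}\le5m'.\tag{9}$$

Let $C_i$ count the draws from row $i$ in an episode of Step 3. By (9), $\min\{1,v_iC_i\}$ has mean at least $h_i(\rho)/8\ge\zeta'/4$. By Chernoff's bound and the choice of $K$, every relevant row receives at least $N_i$ draws, except with probability $\delta$.

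The empirical law $\bar p$ of $N$ independent draws from a law $p$ on $n$ points satisfies $\mathbb E\exp(\frac N2\mathrm{KL}(\bar p\,\|\,p))\le2^{n-1}$ (Agrawal, 2020). So, except with probability $\delta$, all relevant rows have
$$H^2(p_i,\bar p_i)\le2\big(n+\log(m/\delta)\big)/N_i .$$

Finally, $v_i\mu_i(g)$ is at most the probability of stopping at row $i$, which is at most $Q^g(v_i\mathbf 1_i)$. By (9), the sum in (8) is at most $160m'(n+\log(m/\delta))/K$. Since $m'n\le d$, the claim follows. □

**Proof of Theorem 4.1.** With confidence parameter $\delta/12$, the conclusions of Lemmas C.2 and C.3 hold for both chains with probability at least $1-\delta$. Lemma C.2 and the value of $K$ give the number of episodes.

For the backward chain, (8) holds for every action sequence. For the forward chain, both quantities in (8) are expected total rewards in a finite-horizon MDP with an added stopped state. Each is maximized by a deterministic Markov policy. So (8) holds for all policies.

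We use the Hellinger chain rule (Jayram, 2009; Foster et al., 2024): two laws $P,\bar P$ of a finite sequence satisfy
$$H^2(P,\bar P)\le C\,\mathbb E_P\sum_tH^2\big(P_t(\cdot\mid\text{past}),\bar P_t(\cdot\mid\text{past})\big),$$
where $C$ is an absolute constant. For large $C_0$, it shows that the true and estimated stopped processes are within total variation $\varepsilon/4$. For any event $E$ of the unstopped chain,
$$P(E)\le P(E,\text{ no stop})+\varepsilon/4\le\bar P(E)+\varepsilon/2 .$$

Thus the forward laws are within $\varepsilon/2$ under every policy. Given the forward trajectory, the backward law depends only on the actions, and the two backward laws are also within $\varepsilon/2$. The joint laws are therefore within $\varepsilon$. □

## D Proof of Theorem 4.2

The only unknown is the bias $\omega\in[1/2,3/4]$ of a coin. The backward chain has two modes. As a *probe*, it tosses the coin, and survives only while the actions are tuned to $\omega$. Before that, as a *guard*, it checks that the actions do not skip ahead to a long series of tosses. The learner cannot see when the guard becomes a probe, so it must satisfy both with the same actions.

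### D.1 The Instance

Since $S=1$, a policy is a random action sequence. We write it in the order $a_T,\dots,a_1$ in which the backward chain reads it. The actions are the letters $\mathtt a,\mathtt b,\mathtt c,\#$, and the first letter is always read as $\#$.

Each $\#$ opens a *block*, which runs to the next $\#$ or to the end of the word. The letters $\mathtt c$ cut a block into *stages*, which are strings over $\{\mathtt a,\mathtt b\}$. A *trial of length $k\ge0$* is a maximal run of $k$ letters $\mathtt a$ followed by $\mathtt b$.

Let $R$ be a large integer. All asymptotics are for $R\to\infty$, uniformly in $\omega$. Set
$$k_1=R,\qquad k_{i+1}=\lceil(5/4)^{k_i}\rceil,\qquad I=6R+5,\qquad q=1/k_I,\qquad\eta=R^{-3}.$$
For large $R$,
$$k_{i+1}\ge k_i^5,\qquad k_{i+2}\ge100^{k_i}.\tag{10}$$
Assume $T\ge k_{I+2}$. All coins below are independent, and to *die* means to enter an absorbing state with no reward.

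**Start.** With probability $1-2\varepsilon$ the chain dies at once. Otherwise the episode is *active*, and the chain acts as a guard that has just survived a $\#$.

**Guard.** At each $\#$ that it survives, the guard becomes a probe with probability $q$. Otherwise it reads the block and determines three flags for each stage.

- (F0) is raised with probability $q$ at each letter of the stage.
- (F1) is raised if, in some trial of the stage, a coin of bias $1/16$ tossed at each $\mathtt a$ shows only heads.
- (F2) is raised if a fair coin tossed at each letter of the preceding stage showed only heads. For the first stage of a block, it is instead raised with probability $4^{-R}$.

At the $\mathtt c$ or $\#$ that ends the stage, the guard dies if (F0) and at least one other flag are raised.

**Probe.** At each $\mathtt a$ or $\mathtt b$, the probe first moves to a goal state with probability $q$. Otherwise it proceeds as follows. In each run of letters $\mathtt a$, it tosses the $\omega$-coin once per letter until the first tail. A trial without a tail is a *hit*, and each hit kills the probe with probability $\eta$. At $\mathtt c$, the probe *passes* the stage if the stage contained a hit, and dies otherwise. At $\#$ it dies.

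The goal state pays reward one and then dies. There are no other rewards.

The guard needs $2\cdot3\cdot2\cdot2=24$ states. These record (F0), (F1) together with the status of the current trial, (F2), and whether the fair coin has shown a tail in the current stage. The probe needs four states. With the start, goal and dead states, $Y=31$.

### D.2 The Optimal Value

**Lemma D.1.** *For every $\omega$, some word reaches the goal with probability $1-o(1)$ in an active episode.*

*Proof.* Take a block with $I$ stages, where stage $i$ consists of $M_i=\lceil R\omega^{-k_i}\rceil$ trials of length $k_i$. The length $\ell_i=M_i(k_i+1)$ of this stage satisfies
$$2k_{i+1}\le(4/3)^{k_i}\le\ell_i\le3^{k_i}.$$
Repeat the block $R/q$ times, and pad with $\#$. By (10), the repeated part is shorter than $T$.

A guard that reads one block dies with probability at most
$$q\Big(\sum_{i\ge1}\ell_iM_i16^{-k_i}+\ell_14^{-R}+\sum_{i\ge2}\ell_i2^{-\ell_{i-1}}\Big)\le q\sum_{i\ge1}\big((9/16)^{k_i}+(3/4)^{k_i}\big)=o(q).$$
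It reads at most $1/q$ blocks in expectation, so it dies with probability $o(1)$. It remains a guard through all the repetitions with probability at most $\exp(-R)$.

For the probe, a stage has no hit with probability at most $\exp(-R)$. It has a fatal hit with probability at most $\eta(R+1)$. Summed over $I$ stages, these probabilities are $o(1)$. The goal coins of the last stage all fail with probability $(1-q)^{\ell_I}=o(1)$. Outside these events the probe reaches the goal. □

### D.3 The Information in One Episode

Let $N$ be the number of letters $\mathtt a$ and $\mathtt b$ read by the probe. It bounds the number of tosses of the $\omega$-coin.

**Lemma D.2.** *For every word and every $i\le I-4$, there is a function $\phi\ge0$ such that*
$$\mathbb P_\omega(N>k_{i+4}\mid\text{active})\le2R^{-2}+\phi(\omega),\qquad\int_{1/2}^{3/4}\phi(\omega)\,d\omega\le\frac{2R^3}{k_i}.$$

*Proof.* Let $L=k_{i+3}$, and call a stage *long* if its length exceeds $L$. Call a block *suspect* if it has a long stage, and its first long stage either opens the block or directly follows a stage containing a trial of length less than $k_i$.

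*Suspect blocks rarely receive the probe.* In a stage of length at least $x$, where $x\le1/q$, flag (F0) is raised with probability at least $qx/2$. Consider a guard that reads a suspect block and its closing $\#$. There are three cases.

- The first long stage opens the block. By (F0) and (F2), the guard dies with probability at least $4^{-R}qL/2$.
- The preceding stage has length at most $\frac12\log_2L$. By (F0) and (F2), it dies with probability at least $q\sqrt L/2$.
- The preceding stage is longer than this. By (F0) and (F1) in that stage, it dies with probability at least $16^{-k_i}q(\log_2L)/4$.

Since $\log_2L\ge k_{i+2}/4$, each bound exceeds $R^2q$ by (10). The probability that the probe starts in a suspect block is therefore at most
$$\sum_{l\ge0}q(1-R^2q)^l=R^{-2}.$$

*Other blocks require knowledge of $\omega$.* Suppose that the probe starts in a block that is not suspect. As $k_{i+4}\ge R^4L$, the event $N>k_{i+4}$ requires it either to pass $R^4$ stages or to enter a long stage. Passing $R^4$ stages requires surviving $R^4$ hits. This has probability at most $(1-\eta)^{R^4}\le R^{-2}$.

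To enter the first long stage, the probe must pass the preceding stage, all of whose trials have length at least $k_i$. If that stage has no trial, this is impossible. Otherwise let $\lambda(\omega)$ be the sum of $\omega^k$ over the lengths $k$ of its trials. Passing needs a hit and no fatal hit, so it has probability at most $\min\{\lambda,\exp(-\eta\lambda)\}$. Since $\lambda'\ge k_i\lambda$,
$$\int_{1/2}^{3/4}\min\{\lambda,\exp(-\eta\lambda)\}\,d\omega\le\frac1{k_i}\int_0^\infty\min\{\lambda,\exp(-\eta\lambda)\}\frac{d\lambda}{\lambda}\le\frac{1+1/\eta}{k_i}.$$
Define $\phi$ by weighting these bounds with the probability that the probe starts in each such block. These weights do not depend on $\omega$ and sum to at most one. □

### D.4 Completion of the Proof

Draw $\omega$ uniformly from $[1/2,3/4]$. Consider a learner that uses at most $R/(40\varepsilon)$ episodes, and let it see every coin tossed. After training, run its output policy once more in an episode that is forced to be active.

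Given a history with at most $N'$ tosses of the $\omega$-coin, the likelihood varies by a factor of at most $2^{N'}$ over the interval. The posterior density of $\omega$ is thus at most $4\cdot2^{N'}$.

Number the active episodes $j=1,2,\dots$, including the extra one. Call episode $j\le R$ *exceptional* if it has $N>k_{6j+4}$. If no earlier active episode is exceptional, the history contains at most $2k_{6j-2}$ tosses. The word is chosen before the backward pass, and activation is independent of the word, the history and $\omega$. Lemma D.2 with $i=6j$ therefore bounds the conditional probability that episode $j$ is exceptional by
$$2R^{-2}+4\cdot4^{k_{6j-2}}\cdot\frac{2R^3}{k_{6j}}\le3R^{-2},$$
where we used (10). Some episode is exceptional with probability at most $3/R$.

By Markov's inequality, training contains at least $R$ active episodes with probability at most $1/20$. Outside these two events, the extra episode has $N\le k_{6R+4}$. The probability of reaching the goal within that many letters is at most $qk_{6R+4}=o(1)$. For large $R$, the extra episode thus reaches the goal with probability at most $1/10$.

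The output policy consequently has expected value at most $0.2\varepsilon$. By Lemma D.1, the optimal value is at least $1.8\varepsilon$, so an $\varepsilon$-optimal policy has value at least $0.8\varepsilon$. By Markov's inequality, the learner succeeds with probability at most $1/4$ on average over $\omega$, and hence for some $\omega$.

Finally, $k_{i+1}\le2^{k_i}$ gives $\log^*k_{I+2}\le7R$ for large $R$. So for $T\ge T_0$ we may take $R=\lfloor(\log^*T)/8\rfloor$. □

## E Proof of Proposition 4.3

Let $\ell=\lfloor(\max\{S,Y\}-1)/3\rfloor$, and keep the smaller chain constant. The larger chain moves from its start state to one of $\ell$ middle states, chosen uniformly. It then moves to one of $2\ell$ absorbing states, arranged in pairs. From middle state $x$ under action $a$, the members of pair $j$ have probabilities $(1\pm20\varepsilon\chi_{xaj})/(2\ell)$, where the signs $\chi_{xaj}$ are independent and uniform.

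Each episode draws from exactly one unknown row. Flipping one sign changes that row by KL divergence $O(\varepsilon^2/\ell)$. For $K$ episodes, the divergence between the laws of the data, averaged over the $\ell^2A$ possible flips, is therefore $O(K\varepsilon^2/(\ell^2A))$. By Pinsker's and Jensen's inequalities, if $K\le c\ell^2A/\varepsilon^2$, every estimator gets an expected fraction at least $0.45$ of the signs wrong.

Given a model, estimate $\chi_{xaj}$ by comparing the probabilities of visiting $x$ and then each member of pair $j$, under the constant action $a$. Each wrong sign contributes at least $10\varepsilon/\ell^2$ to the total variation error of that policy. An $\varepsilon$-accurate model thus gets at most a tenth of the signs wrong. If it is returned with probability $3/4$, the expected fraction of wrong signs is at most $0.35$. Hence $K>c\ell^2A/\varepsilon^2$, and $\ell^2A=\Omega(d)$. □
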